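# Near-optimal preconditioning for the actual iterates and sharp iteration bounds for the fast dual gradient method in model predictive control

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study the cold-started fast gradient method for the dual of a linear model predictive control problem, with block diagonal scaling of the equality constraints and diagonal scaling of the inequality constraints. Giselsson's semidefinite program selects the scalings that minimize an upper bound on the iteration count. We show that its solution can be arbitrarily slow, and we construct a preconditioner that is near-optimal for the actual iterates. Suppose that, for a given problem and feasible initial state, some preconditioner keeps the relative dual error below $\epsilon$ after $c/\sqrt\epsilon$ iterations, for every $\epsilon$. Then ours needs $O(\sqrt q\,c\,\epsilon^{-1/2}\ln(e/\epsilon))$ iterations. The coupling number $q$ is at most 4 for diagonal costs, box constraints and stagewise blocks. The construction uses a new semidefinite program and an averaging step. On the feasible set scaled by $\beta<1$, the program certifies a bound that never exceeds Giselsson's, and the averaging costs a factor $\sqrt2$. For uniformly stabilizable networks with uniformly bounded local data on $d$-dimensional grids, this bound is $O\big((1-\beta)^{-1-d/2}\sqrt{\ln(e/(1-\beta))/\epsilon}\big)$ for all horizons and sizes. On every graph of bounded degree and for $\beta\ge5/6$, a lower bound for all preconditioners shows that the worst-case dependence of the coefficient of $\epsilon^{-1/2}$ on the horizon, the graph and $\beta$ is sharp up to constants.**

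## I. Introduction

Fast dual gradient methods suit model predictive control (MPC) and distributed MPC because their iterations are cheap and local. Their speed depends on the scaling of the constraints, which can be chosen offline. The dual Hessian is usually singular, so its condition number offers no criterion. Giselsson [1] instead bounds the multipliers with a Slater vector, derives an iteration bound, and minimizes it by a semidefinite program [1, Theorem 4]. This gives no guarantee that the preconditioner is good for the algorithm itself. The bound is also crude: it can grow linearly with the horizon and as the square root of the number of subsystems.

Later work selects the metric by tight quadratic bounds on the dual function or by a pseudo condition number [2], [3]. Richter, Jones and Morari [4] point out that conditioning the dual problem is not guaranteed to reduce its iteration bound. The certificates in [4], [5] need a multiplier bound for each instance, and the horizon-independent bounds in [6] concern the spectra of the Hessians. Size-independent iteration counts are observed numerically in [7]. The related decay results in [8] assume uniform linear independence of the active constraints, which we do not need.

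In this paper, we keep the algorithm and the class of preconditioners of [1] and strengthen its main theorem in three ways (Theorem 3).

- We compare our preconditioner with the *actual errors* of every other one, problem by problem and state by state. The comparison transfers rates up to $1/k^2$, with a logarithmic loss at $1/k^2$. It rests on an inverse theorem for the projected fast gradient method.
- We obtain a certified bound that is never larger than that of [1].
- We bound its coefficient in terms of the horizon, the volume growth of the network and the distance to infeasibility. Theorem 4 gives a matching worst-case lower bound.

Several ingredients are borrowed. The Slater argument is from [9] and [1], and the energy inequality is from [10]. The near-optimality of Jacobi scaling for sparse matrices goes back to [11], and related local step sizes appear in [12], [2]. Converse results for Nesterov's method are known for linear inverse problems [13]. Our exponential weights follow the idea of Combes and Thomas [14]. Horizon-independent cost bounds on scaled feasible sets appear in [15].

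## II. Problem setup and preliminaries

As in [1], we minimize
$$\tfrac12\sum_{t=0}^{N-1}(x_t^TQx_t+u_t^TRu_t)+\tfrac12x_N^TQ_Nx_N$$
subject to $x_0=\bar x$, $x_{t+1}=Ax_t+Bu_t$, $(x_t,u_t)\in\mathcal X\times\mathcal U$ and $x_N\in\mathcal X_f$. The cost matrices are positive definite, and the sets are compact polytopes with zero in their interiors. Stack the variables and multiply them by the square root of the cost Hessian. This leaves the dual problem unchanged and gives
$$V_N(\bar x)=\min\{\tfrac12\|y\|^2 : \mathbf Ay=\mathbf b\bar x,\ \mathbf Cy\le\mathbf d\}.\tag{1}$$
Here $\mathbf A$ has full row rank, $\mathbf d>0$, and $\mathbf C$ has no zero row. The feasible initial states form the set $\mathbb X_N$, and the solution is $y^*(\bar x)$. We fix $\beta\in(0,1)$ and put $\gamma=1-\beta$.

Let $\xi=(\lambda,\mu)$, $\mathbf G=[\mathbf A^T\ \mathbf C^T]^T$ and $\mathbf K=\mathbf G\mathbf G^T$. The dual function and the dual error are
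$$D_N(\xi)=-\tfrac12\xi^T\mathbf K\xi-\lambda^T\mathbf b\bar x-\mu^T\mathbf d,\qquad \Delta(\xi)=V_N(\bar x)-D_N(\xi).$$
We call $\xi$ feasible if $\mu\ge0$. Optimal multipliers $\xi^*$ exist for every $\bar x\in\mathbb X_N$, and $y^*=-\mathbf G^T\xi^*$.

A preconditioner multiplies the equalities by an invertible $E\in\mathcal E$ and the inequalities by a positive diagonal $F$. The set $\mathcal E$ consists of the matrices that are block diagonal for a given partition of the rows. If $L$ is a Lipschitz constant of the preconditioned dual gradient, the preconditioned algorithm uses the metric
$$\mathbf L=L\operatorname{blkdiag}\big((E^TE)^{-1},F^{-2}\big)\succeq\mathbf K.\tag{2}$$
We call a symmetric $\mathbf L=\operatorname{blkdiag}(\mathbf L_\lambda,\mathbf L_\mu)$ *admissible* if $\mathbf L_\lambda\in\mathcal E$, $\mathbf L_\mu$ is diagonal and $\mathbf L\succeq\mathbf K$. Each such metric arises from $E=\mathbf L_\lambda^{-1/2}$, $F=\mathbf L_\mu^{-1/2}$ and $L=1$.

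*Algorithm 1:* Set $\xi^0=\xi^{-1}=0$. For $k\ge0$, with $\omega_k=\frac{k-1}{k+2}$, let
$$\zeta^k=\xi^k+\omega_k(\xi^k-\xi^{k-1}),\qquad \xi^{k+1}=\big[\zeta^k+\mathbf L^{-1}\nabla D_N(\zeta^k)\big]_+,$$
where $[\cdot]_+$ replaces negative entries of $\mu$ by zero.

*Proposition 1* ([16, Lemma 2.3]): For admissible $\mathbf L$ and feasible $\xi$,
$$\Delta(\xi^{k+1})+\tfrac12\|\xi^{k+1}-\xi\|_{\mathbf L}^2\le\Delta(\xi)+\tfrac12\|\zeta^k-\xi\|_{\mathbf L}^2.\tag{3}$$

*Definition 1:* A number $c>0$ is a *valid coefficient* for $\mathbf L$ at $\bar x$ if $\Delta(\xi^k)\le\epsilon V_N(\bar x)$ for all $\epsilon\in(0,1)$ and all $k\ge c/\sqrt\epsilon-1$.

Put $\mathbf D=\operatorname{diag}(\mathbf d)$, $\Phi=\mathbf A\mathbf A^T$, $\Psi=\Phi^{-1}\mathbf A\mathbf C^T$ and $P=\mathbf b^T\Phi^{-1}\mathbf b$. Dropping the inequalities in (1) shows that $\|x\|_P^2\le2V_N(x)$. Let $\kappa>1$ and $P_x$ satisfy $2V_N(x)\le\kappa\|x\|_P^2$ and $\|x\|_P\le P_x$ on $\mathbb X_N$. By [1, Theorem 2], a valid coefficient on $\beta\mathbb X_N$ is
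$$c_{\rm G}(E,F)=2\sqrt L\Big(\rho+\frac{(\kappa-1)\beta P_x}{2\gamma}\,\nu\Big),\tag{4}$$
where
$$\rho=\|E^{-T}\Phi^{-1}\mathbf bP^{-1/2}\|,\qquad \nu=\Big\|\begin{bmatrix}E^{-T}\Psi F\\ I\end{bmatrix}\Big\|\Big/\min_j[F\mathbf d]_j .$$
The program in [1, Theorem 4] minimizes (4) and returns a multiple of $\mathbf D^{-1}$ as $F$.

### A. Network structure and notation

We write $\|x\|_P^2=x^TPx$. All other unmarked norms are Euclidean or spectral.

The plant consists of $M$ subsystems at the vertices of a connected graph. The costs are separable and the constraint sets are products over the subsystems. This is no restriction, since $M=1$ is allowed. The growth of the graph is measured by
$$\operatorname{vol}(\theta)=\max_i\sum_je^{-\theta\operatorname{dist}(i,j)}\le M.$$

A *site* $s=(i,t)$ carries the variables $y_s$ of subsystem $i$ at time $t$, the equation defining $x_{i,t}$, and a polytope $\mathcal Y_s=\{y_s:\mathbf C_sy_s\le\mathbf d_s\}$. Each $\mathcal Y_s$ has at most $n_c$ inequalities and lies between the centered balls of radii $\underline r$ and $\bar r$. The distance between $(i,t)$ and $(j,t')$ is $\operatorname{dist}(i,j)+|t-t'|$.

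For a matrix $Y$ partitioned by sites, $|Y|_\alpha$ is the largest row or column sum of the numbers $\|Y_{ss'}\|e^{\alpha\operatorname{dist}(s,s')}$. This norm is submultiplicative and dominates $\|Y\|$. Fix any $\alpha\in(0,1]$ and any $S$ with $\mathbf AS=I$, and define
$$\sigma=|\mathbf A|_\alpha|S|_\alpha\ge1,\qquad \chi=\sigma\bar r/\underline r,\qquad \eta=\frac{\alpha}{8\chi},$$
$$g_t=\min\{1,\gamma e^{\eta t}\},\qquad N_\gamma=\min\{N+1,\ \eta^{-1}\ln(e/\gamma)\}.$$

*Remark 1:* These constants exist for every problem. Consider now a family of problems in which $A$ and $B$ couple only neighbors, and in which $\|A\|$, $\|B\|$, the degrees, the cost matrices and their inverses are bounded. For any feedback $K$, the map from $(f_t)$ to the trajectory
$$x_0=f_0,\qquad x_{t+1}=(A+BK)x_t+f_{t+1},\qquad u_t=Kx_t$$
gives a right inverse of $\mathbf A$. The constants $\alpha$ and $\sigma$ can be chosen independently of $N$ and $M$ in each of the following cases.

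1) The quantities $|K|_\alpha$ and $\sum_te^{\alpha t}|(A+BK)^t|_\alpha$, defined with the subsystem graph, are bounded. We then take the right inverse above. This covers every single stabilizable plant.

2) The quantities $\|K\|$ and $\sum_t\|(A+BK)^t\|$ are bounded (*uniform stabilizability*), and so is $\operatorname{vol}(\theta)$ for each $\theta>0$. Then $\|\Phi^{-1}\|$ and the condition number $c$ of $\Phi$ are bounded. The blocks of $\Phi$ vanish beyond distance 2. As in [17], the Neumann series gives $\|[\Phi^{-1}]_{ss'}\|\le\|\Phi^{-1}\|e^{-\operatorname{dist}(s,s')/(2c)}$. We take $S=\mathbf A^T\Phi^{-1}$ and $\alpha=1/(4c)$.

## III. Lagrange multiplier norm bounds

In this section $\bar x\in\beta\mathbb X_N$, $y=y^*(\bar x)$, $\hat z=y^*(\bar x/\beta)$, and $(\lambda,\mu)$ is optimal. The optimality conditions give $\mu_s^T\mathbf C_sy_s=\mu_s^T\mathbf d_s$ and
$$\langle y,v\rangle=-\mu^T\mathbf Cv\quad\text{whenever }\mathbf Av=0.\tag{5}$$
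We first sharpen the global bound of [1] by the factor $2/(\sqrt\kappa+1)$.

*Lemma 1:* We have $\mathbf d^T\mu\le r_1\|y\|$, where $r_1=(\sqrt\kappa-1)\beta P_x/\gamma$.

*Proof.* Use $v=\beta\hat z-y$ in (5). Since $\|\beta\hat z\|\le\sqrt\kappa\|\bar x\|_P$ and $\|y\|\ge\|\bar x\|_P$,
$$\gamma\,\mathbf d^T\mu\le\langle y,\beta\hat z-y\rangle\le\|y\|(\sqrt\kappa-1)\|\bar x\|_P .$$
Finally, $\|\bar x\|_P\le\beta P_x$. □

Next we construct a Slater vector whose margin grows with time and whose transient is short.

*Lemma 2:* There is a vector $z$ with $\mathbf Az=\mathbf b\bar x$ such that, for all $i$ and $t$,
$$z_{i,t}\in(1-\tfrac78g_t)\mathcal Y_{i,t},\qquad \sum_t\|z_{i,t}\|^2\le\bar r^2N_\gamma .$$

*Proof.* Let $t_\gamma=\eta^{-1}\ln(1/\gamma)$. For $t\ge1$ we have $0\le g_t-g_{t-1}\le\eta e^{-\eta|t-t_\gamma|}$. For $t\le t_\gamma$ this follows from $1-e^{-\eta}\le\eta$. For $t=t_\gamma+x$ with $0<x<1$, the difference is at most $\eta(1-x)\le\eta e^{-\eta x}$. For larger $t$ it is zero.

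Put $z'_{i,t}=(1-g_t)\hat z_{i,t}$ and $f=\mathbf Az'-\mathbf b\bar x$. Since $g_0=\gamma$, we have $f_{i,0}=0$. For $s=(i,t)$ with $t\ge1$, we have $f_s=(g_{t-1}-g_t)\mathbf A_{ss}\hat z_s$. Because $\eta\le\alpha$,
$$\|[Sf]_{i,t}\|\le\eta\sigma\bar r\,e^{-\eta|t-t_\gamma|}\le\tfrac18\underline r\,e^{-\eta|t-t_\gamma|}\le\tfrac18\underline r\,g_t .$$
Thus $z=z'-Sf$ satisfies the equalities and the inclusions. In particular $\|z_{i,t}\|\le\bar r$. For $t\ge t_\gamma$ we have $z_{i,t}=-[Sf]_{i,t}$. Using $1-e^{-2\eta}\ge\eta$ and $\eta\le1/8$, we get
$$\sum_t\|z_{i,t}\|^2\le\bar r^2\Big(t_\gamma+1+\frac1{64\eta}\Big)\le\bar r^2\,\frac{\ln(e/\gamma)}{\eta}.$$
The bound $\bar r^2(N+1)$ is immediate. □

The usual Slater argument moves every subsystem equally far towards $z$. We instead move each one by an amount adapted to the nearby multipliers.

*Theorem 1:* Let $m_i=\sum_tg_t\,\mathbf d_{i,t}^T\mu_{i,t}$. Then
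$$\|m\|\le r_2\|y\|,\qquad r_2=2\bar r\sqrt{N_\gamma\operatorname{vol}(2\eta\gamma)} .$$

*Proof.* Define $\phi_i=\max_jm_je^{-\eta\gamma\operatorname{dist}(i,j)}$. Then
$$\phi_i\ge m_i,\qquad \|\phi\|^2\le\operatorname{vol}(2\eta\gamma)\|m\|^2,\qquad \phi_i\le e^{\eta\gamma\operatorname{dist}(i,j)}\phi_j .$$
Write $\phi_s=\phi_i$ for $s=(i,t)$, and let $\Theta$ multiply block $s$ by $\phi_s$. By convexity of the exponential,
$$|\phi_s-\phi_{s'}|\le\frac{\gamma\eta}\alpha\,e^{\alpha\operatorname{dist}(s,s')}\min\{\phi_s,\phi_{s'}\}.$$

Take $z$ from Lemma 2, and put $p=z-y$ and $v=\Theta p+h$ with $h=-S\mathbf A\Theta p$. Then $\mathbf Av=0$. Since $\mathbf Ap=0$, we have $h_s=\sum_{s'}(\phi_s-\phi_{s'})[S\mathbf A]_{ss'}p_{s'}$. Hence
$$\|h_s\|\le\gamma\sum_{s'}U_{ss'}\min\{\phi_s,\phi_{s'}\}\|p_{s'}\|,\tag{6}$$
where $U_{ss'}=(\eta/\alpha)e^{\alpha\operatorname{dist}(s,s')}\|[S\mathbf A]_{ss'}\|$. The row and column sums of $U$ are at most $\underline r/(8\bar r)$, so $\|U\|\le1/8$.

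Since $\|p_{s'}\|\le2\bar r$, (6) gives $h_s\in\frac14\gamma\phi_s\mathcal Y_s$. Lemma 2 and complementarity give $\mu_s^T\mathbf C_sp_s\le-\frac78g_t\mathbf d_s^T\mu_s$. As $\gamma\le g_t$,
$$-\mu^T\mathbf Cv\ge\tfrac58\sum_i\phi_im_i\ge\tfrac58\|m\|^2.\tag{7}$$

To bound $\langle y,h\rangle$, use $\|p_{s'}\|\le\|y_{s'}\|+\|z_{s'}\|$ in (6). Bound the minimum by $\sqrt{\phi_s\phi_{s'}}$ in the first resulting sum and by $\phi_{s'}$ in the second. This gives $\langle y,h\rangle\le\frac18\langle y,\Theta y\rangle+\frac18\|y\|\|\Theta z\|$. Adding $\langle y,\Theta p\rangle\le\|y\|\|\Theta z\|-\langle y,\Theta y\rangle$ yields
$$\langle y,v\rangle\le\tfrac98\|y\|\|\Theta z\|\le\tfrac98\|y\|\,\bar r\sqrt{N_\gamma\operatorname{vol}(2\eta\gamma)}\,\|m\| .$$
Together with (5) and (7), this proves the claim. □

## IV. Algorithm iteration bounds

Part 1 of the next theorem is the standard rate with an inexact comparison point. Part 3 is its inverse: small errors force the iterates themselves to be good comparison points.

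*Theorem 2:* Let $\bar x\in\mathbb X_N$ and let $\mathbf L$ be admissible.

1) For every feasible $\hat\xi$ and $k\ge1$,
$$\Delta(\xi^k)\le\frac{2\|\hat\xi\|_{\mathbf L}^2}{(k+1)^2}+2\Delta(\hat\xi).$$

2) For all $k\ge0$, $\Delta(\xi^k)\le V_N(\bar x)$ and $\|\xi^k\|_{\mathbf L}\le k\sqrt{2V_N(\bar x)}$.

3) If $\delta_0\ge\dots\ge\delta_J\ge0$ and $\Delta(\xi^j)\le\delta_j^2$ for $0\le j\le J$, then
$$\|\xi^J\|_{\mathbf L}\le\frac3{\sqrt2}\sum_{j<J}\delta_j .$$

*Proof.* Write $\Delta_k=\Delta(\xi^k)$.

1) Let $t_k=(k+1)/2$ and $p_k=t_k\xi^k-(t_k-1)\xi^{k-1}-\hat\xi$. Apply (3) with $\xi=(1-1/t_{k+1})\xi^k+\hat\xi/t_{k+1}$, use convexity of $\Delta$, and multiply by $t_{k+1}^2$:
$$t_{k+1}^2\Delta_{k+1}+\tfrac12\|p_{k+1}\|_{\mathbf L}^2\le t_{k+1}(t_{k+1}-1)\Delta_k+\tfrac12\|p_k\|_{\mathbf L}^2+t_{k+1}\Delta(\hat\xi).$$
The coefficient of $\Delta_k$ is at most $t_k^2$, and it vanishes for $k=0$. Sum these inequalities, using $p_0=-\hat\xi$ and $\sum_{j=1}^kt_j\le2t_k^2$.

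2) Let $H_k=\Delta_k+\frac12\|\xi^k-\xi^{k-1}\|_{\mathbf L}^2$. Inequality (3) with $\xi=\xi^k$ gives $H_1\le\Delta_0=V_N(\bar x)$ and
$$H_{k+1}\le\omega_k^2H_k+(1-\omega_k^2)\Delta_k\le H_k,\qquad k\ge1.\tag{8}$$
Both claims follow, since $\|\xi^k\|_{\mathbf L}\le\sum_{j=1}^k\sqrt{2H_j}$.

3) Assume $J\ge1$. Define $a_1=\delta_0$ and $a_{k+1}=\omega_ka_k+(1-\omega_k)\delta_k$. By induction $a_k\ge\delta_k$, and therefore
$$a_{k+1}^2\ge\omega_k^2a_k^2+\big(2\omega_k(1-\omega_k)+(1-\omega_k)^2\big)\delta_k^2=\omega_k^2a_k^2+(1-\omega_k^2)\delta_k^2 .$$
With (8), this shows $H_k\le a_k^2$ for $1\le k\le J$. The recursion can be written
$$(k+2)a_{k+1}-(k+1)a_k=3\delta_k-2a_k .$$
Summing over $1\le k<J$ gives
$$(J+1)a_J+2\sum_{k=1}^{J-1}a_k=2\delta_0+3\sum_{k=1}^{J-1}\delta_k .$$
Hence $\sum_{k=1}^Ja_k\le\frac32\sum_{j<J}\delta_j$. Now use $\|\xi^J\|_{\mathbf L}\le\sqrt2\sum_{k=1}^Ja_k$. □

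## V. Optimal preconditioning

Let $\mathbf J\succ0$ be the block diagonal part of $\mathbf K$, where the blocks are those of $\mathcal E$ and the individual inequalities. The *coupling number* is $q=\lambda_{\max}(\mathbf J^{-1}\mathbf K)\ge1$.

*Lemma 3:* The metric $q\mathbf J$ is admissible, and $\mathbf J\preceq\mathbf L$ for every admissible $\mathbf L$. If each entry of $y$ occurs in at most $\bar q$ row blocks of $\mathbf G$, then $q\le\bar q$.

*Proof.* The first claim is the definition of $q$. The second holds because the diagonal blocks of $\mathbf L-\mathbf K$ are positive semidefinite. For the third, apply the Cauchy–Schwarz inequality to each entry of $\mathbf G^T\xi$. This gives $\xi^T\mathbf K\xi\le\bar q\,\xi^T\mathbf J\xi$. □

For diagonal costs and box constraints, one block of $\mathcal E$ per time step gives $q\le4$. One block per site, with coupling between neighbors only, gives $q\le4+{}$the maximal degree. For general costs and polytopes, replace 4 by $2+n_c$. These bounds involve no conditioning of the data.

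Define the linear map $\Xi(x,\mu)=(-\Phi^{-1}\mathbf bx-\Psi\mu,\ \mu)$ and the matrix $\Gamma=\mathbf C(I-\mathbf A^T\Phi^{-1}\mathbf A)\mathbf C^T\succeq0$. Direct calculation gives
$$\xi^T\mathbf K\xi=\|x\|_P^2+\mu^T\Gamma\mu\qquad\text{for }\xi=\Xi(x,\mu).\tag{9}$$
Stationarity in $\lambda$ gives $\xi^*=\Xi(\bar x,\mu^*)$. Define symmetric matrices $W_1$ and $W_2$ by
$$\mu^TW_1\mu=\frac{(\mathbf d^T\mu)^2}{r_1^2},\qquad \mu^TW_2\mu=\frac1{r_2^2}\sum_i\Big(\sum_tg_t\mathbf d_{i,t}^T\mu_{i,t}\Big)^2 .$$
Consider the semidefinite program
$$\begin{aligned}\tau=\min\ \ &\tau_0+\tau_1+\tau_2\\ \text{s.t.}\ \ &\Xi^T\mathbf L\Xi\preceq\operatorname{blkdiag}(\tau_0P,\ \tau_0\Gamma+\tau_1W_1+\tau_2W_2-X),\\ &\mathbf L\text{ admissible},\quad \tau_0,\tau_1,\tau_2\ge0,\quad X=X^T\ge0\text{ entrywise}.\end{aligned}\tag{10}$$

*Theorem 3:* The minimum in (10) is attained. Let $\mathbf L_\circ$ be an optimal metric, and put
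$$\mathbf L_\star=2\big(\mathbf L_\circ^{-1}+(q\mathbf J)^{-1}\big)^{-1}.$$
Then $\mathbf L_\star$ is admissible, and the following hold.

1) At every $\bar x\in\beta\mathbb X_N$, the coefficient $2\sqrt\tau$ is valid for $\mathbf L_\circ$, and $2\sqrt{2\tau}$ is valid for $\mathbf L_\star$.

2) For every preconditioner $(E,F)$, including that of [1, Theorem 4],
$$2\sqrt\tau\le2\sqrt L\Big(\rho+\frac{(\sqrt\kappa-1)\beta P_x}{\gamma}\,\nu\Big)<c_{\rm G}(E,F).$$

3) We have
$$2\sqrt\tau\le\frac{11\chi}{\gamma}\sqrt{n_c\,N_\gamma\operatorname{vol}(2\eta\gamma)} .$$

4) Let $\bar x\in\mathbb X_N$ be arbitrary. Let $\xi^j$ be the iterates for any admissible metric, which may depend on $\bar x$. Suppose that $\Delta(\xi^j)\le\delta_j^2$ for $0\le j\le J$, where $\delta_0\ge\dots\ge\delta_J\ge0$. Then the iterates $\xi^k_\star$ for $\mathbf L_\star$ satisfy
$$\Delta(\xi_\star^k)\le11\Big(\frac1{J+1}\sum_{j=0}^J\delta_j\Big)^2\qquad\text{whenever }k+1\ge\sqrt{2q}\,(J+1).$$

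*Proof.* We prove 2) and 3) first, by exhibiting feasible points.

2) Take $\mathbf L$ from (2). For all $x$ and all real $\mu$, we have $\|F^{-1}\mu\|\le\|\mathbf D\mu\|/\min_j[F\mathbf d]_j$. Hence
$$\|\Xi(x,\mu)\|_{\mathbf L}^2\le L\big(\rho\|x\|_P+\nu\|\mathbf D\mu\|\big)^2\le\vartheta\Big(\rho\|x\|_P^2+\frac\nu{r_1}\|\mathbf D\mu\|^2\Big),$$
where $\vartheta=L(\rho+r_1\nu)$. Thus
$$\tau_0=\vartheta\rho,\quad \tau_1=\vartheta\nu r_1,\quad \tau_2=0,\quad X=\frac{\vartheta\nu}{r_1}(\mathbf d\mathbf d^T-\mathbf D^2)$$
is feasible, with value $L(\rho+r_1\nu)^2$. The last inequality in 2) follows from $\sqrt\kappa-1<(\kappa-1)/2$.

3) Let $\varpi=\|\mathbf D^{-1}\mathbf C\|$. The rows of $\mathbf D^{-1}\mathbf C$ have norm at most $1/\underline r$, so $\varpi^2\le n_c/\underline r^2$. The metric $\mathbf L=2\operatorname{blkdiag}(\|\mathbf A\|^2I,\varpi^2\mathbf D^2)$ is admissible. The identity $\lambda=S^T(\mathbf G^T\xi-\mathbf C^T\mu)$ gives, for all $\xi$,
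$$\|\xi\|_{\mathbf L}^2\le4\sigma^2\xi^T\mathbf K\xi+6\sigma^2\varpi^2\|\mathbf D\mu\|^2 .$$
Take
$$\tau_0=4\sigma^2,\quad \tau_1=0,\quad \tau_2=\frac{6\sigma^2\varpi^2r_2^2}{\gamma^2},\quad X=\tau_2W_2-6\sigma^2\varpi^2\mathbf D^2 .$$
Then $X\ge0$ because $g_t\ge\gamma$, and the point is feasible by (9). Its value is at most $28n_c\chi^2N_\gamma\operatorname{vol}(2\eta\gamma)/\gamma^2$, and $2\sqrt{28}<11$.

*Attainment.* On a sublevel set of (10), the $\tau_l$ are bounded. Since $\Xi^T\mathbf L\Xi\succeq0$, the sum of the entries of $X$ is bounded, and so is $X$. Therefore $\Psi^T\mathbf L_\lambda\Psi+\mathbf L_\mu$ is bounded. The polytopes are compact, so $\mathbf C^T$ and $\Psi$ are surjective. Hence $\mathbf L$ is bounded, and the sublevel set is compact.

*Admissibility.* For $\mathbf L\succ0$, the condition $\mathbf L\succeq\mathbf K$ is equivalent to $\mathbf G^T\mathbf L^{-1}\mathbf G\preceq I$, which is convex in $\mathbf L^{-1}$. So $\mathbf L_\star$ is admissible. By its definition and Lemma 3,
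$$\mathbf L_\star\preceq2\mathbf L_\circ,\qquad \mathbf L_\star\preceq2q\mathbf J\preceq2q\mathbf L\quad\text{for all admissible }\mathbf L.\tag{11}$$

1) We have $\xi^{*T}\mathbf K\xi^*=2V_N(\bar x)$ and $\mu^{*T}X\mu^*\ge0$. By Lemma 1 and Theorem 1, $\mu^{*T}W_l\mu^*\le2V_N(\bar x)$ for $l=1,2$. Thus (9) and (10) give $\|\xi^*\|_{\mathbf L_\circ}^2\le2\tau V_N(\bar x)$. Theorem 2 then gives $\Delta(\xi^k)\le4\tau V_N(\bar x)/(k+1)^2$ for $k\ge1$. Taking $\mu=0$ in (9) and (10) shows $\tau\ge1$, so only $k\ge1$ occurs in Definition 1. For $\mathbf L_\star$, use (11).

4) By (11) and part 3 of Theorem 2,
$$\|\xi^J\|_{\mathbf L_\star}^2\le9q\Big(\sum_{j<J}\delta_j\Big)^2 .$$
Apply part 1 of Theorem 2 to $\mathbf L_\star$ with $\hat\xi=\xi^J$. If $\bar\delta$ is the average of $\delta_0,\dots,\delta_J$, we obtain $\Delta(\xi_\star^k)\le9\bar\delta^2+2\delta_J^2\le11\bar\delta^2$. □

*Corollary 1:* Let $\bar x\in\mathbb X_N$, $c\ge1$ and $p\in(0,2]$. Suppose that some admissible metric gives $\Delta(\xi^j)\le V_N(\bar x)(c/(j+1))^p$ for all $j\ge0$. Then $\mathbf L_\star$ gives $\Delta(\xi^k_\star)\le\epsilon V_N(\bar x)$ for all $\epsilon\in(0,1)$ and
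$$k\ge C_p\sqrt q\;c\,\epsilon^{-1/p}\quad(p<2),\qquad k\ge C_2\sqrt q\;c\,\epsilon^{-1/2}\ln(e/\epsilon)\quad(p=2).$$
The constant $C_p$ depends only on $p$. The case $p=2$ applies to every valid coefficient $c$ of every preconditioner.

*Proof.* By part 2 of Theorem 2, we may take $\delta_j^2=V_N(\bar x)\min\{1,(c/(j+1))^p\}$. Let $x=(J+1)/c\ge1$. Comparison with an integral bounds $\bar\delta/\sqrt{V_N(\bar x)}$ by $x^{-p/2}/(1-p/2)$ if $p<2$, and by $(1+\ln x)/x$ if $p=2$. Choose $J$ so that this bound is at most $\sqrt{\epsilon/11}$, and apply part 4 of Theorem 3. □

*Remark 2:* Part 4 also holds for the explicit metric $q\mathbf J$; the role of (10) is to supply the certificate. Parts 1, 3 and 4 remain true if $\tau_1$ is fixed at zero. Then $\kappa$ and $P_x$, which are obtained from mixed integer programs in [1], are not needed.

*Remark 3:* On a $d$-dimensional grid, $\operatorname{vol}(\theta)=O(\theta^{-d})$ for $\theta\le1$. Under case 2 of Remark 1, with $n_c$ and $\bar r/\underline r$ bounded, part 3 gives the coefficient $O(\gamma^{-1-d/2}\sqrt{\ln(e/\gamma)})$ for all $N$ and $M$. A single stabilizable plant corresponds to $d=0$.

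## VI. Examples and a lower bound

### A. The preconditioner of [1] can be arbitrarily slow

Take a scalar plant with $N=A=B=Q=R=Q_N=1$, $\mathcal X=\mathcal X_f=[-10,10]$ and $\mathcal U=[-1,\bar u]$, where $0<\bar u<1$. Let $\beta=1/2$ and $\bar x=4$. The optimal input is $-1$, and $V_N(\bar x)=13$.

The input $-2$ has cost 12 and violates only the constraint $-u\le1$, by one unit. Hence $D_N(\xi)\le12+\mu_-$, where $\mu_-$ is the multiplier of that constraint. Relative accuracy $1/26$ therefore requires $\mu_-\ge1/2$.

If $F$ is a multiple of $\mathbf D^{-1}$, then $\mathbf L_\mu$ is a multiple of $\mathbf D^2$. Its entry for $u\le\bar u$ is at least 1, so its entry for $-u\le1$ is at least $\bar u^{-2}$. By part 2 of Theorem 2, the preconditioner of [1] needs at least $1/(11\bar u)$ iterations.

In contrast, $q$, $\mathbf J$ and $\xi^*$ do not depend on $\bar u$. By (11) and part 1 of Theorem 2, the number of iterations needed with $\mathbf L_\star$ stays bounded as $\bar u\to0$.

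### B. Sharpness of the certified coefficient

*Theorem 4:* Let any connected graph, any $N\ge1$ and any $\gamma\le1/6$ be given, and put
$$N_0=\min\{N,\ \lfloor\log_2(1/\gamma)\rfloor-1\}.$$
There are a plant on this graph and a state $\bar x\in\beta\mathbb X_N$ with the following properties. The plant has $\alpha=1$, $n_c=12$, and $\chi$ bounded in terms of the maximal degree only. For every $\mathcal E$ and every admissible metric, each valid coefficient at $\bar x$ satisfies
$$c\ge\frac{\sqrt{N_0\operatorname{vol}(36\gamma)}}{16000\,\gamma}.$$

*Proof.* Let $\varrho=1-3\gamma$. Choose a ball $\mathcal B=\mathcal B(o,\ell)$ in the graph that maximizes $|\mathcal B|\varrho^{3\ell}$. For every vertex $i$,
$$\sum_j\varrho^{6\operatorname{dist}(i,j)}=(1-\varrho^6)\sum_{l\ge0}|\mathcal B(i,l)|\varrho^{6l}\le2|\mathcal B|\varrho^{3\ell}.$$
Since $\varrho\ge e^{-6\gamma}$, it follows that
$$|\mathcal B|\varrho^{3\ell}\ge\tfrac12\operatorname{vol}(36\gamma).\tag{12}$$

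*The plant.* For $j\in\mathcal B\setminus\{o\}$, let $\pi(j)$ be a neighbor of $j$ that is closer to $o$. For all other $j$, let $\pi(j)=j$. Subsystem $j$ has states $a,w,b,p$ and inputs $u,v$, with
$$a_j^+=2a_j-v_j,\quad w_j^+=w_j+a_j+u_j,\quad b_j^+=0,\quad p_j^+=b_j+\varrho u_{\pi(j)}-u_j .$$
The constraints are $|a|,|u|,|v|\le1$, $|w|,|p|\le2$ and $|b|\le3$. The stage cost is $\frac12(a^2+60w^2+b^2+p^2+u^2+v^2)$. The terminal cost and constraints are the state parts of these.

The feedback $v=2a$, $u=-w-a$ makes the square of the closed-loop matrix zero. Case 1 of Remark 1 therefore gives the bound on $\chi$.

Let $\bar x_j=(a,w,b,p)=(\beta,0,2,0)$ on $\mathcal B$, and $\bar x_j=0$ elsewhere. The subsystems outside $\mathcal B$ are decoupled and stay at zero. The state $\bar x/\beta$ is feasible: on $\mathcal B$, use $v_t=1$, $u_0=1$ and $u_t=-1$ for $t\ge1$, and note that $2/\beta-3\gamma\le2$.

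*An upper bound on the value.* Let $t_1=\lceil\log_2(1/\gamma)\rceil$. On $\mathcal B$, choose $v$ so that $a_t=\max\{0,1-2^t\gamma\}$. Take $u_t=-a_t$ for $1\le t<t_1$, $u_{t_1}=-\beta$, and $u_t=0$ otherwise. This trajectory is feasible and vanishes after time $t_1+1$. It has at most $5N_0$ nonzero stages, each costing at most 128 per subsystem. Thus
$$2V_N(\bar x)\le1280\,N_0|\mathcal B|.\tag{13}$$

*The optimal trajectory.* For $j\in\mathcal B$, the constraint $p_{j,1}\le2$ reads $u_{j,0}\ge\varrho u_{\pi(j),0}$. It gives $u_{o,0}\ge0$, and then $u_{j,0}\ge0$ throughout $\mathcal B$. Also, $1-a_{j,t}\le2^t\gamma$. Therefore
$$w_{j,t}\ge1-(2^t-1)\gamma\ge\tfrac12\qquad\text{for }1\le t\le N_0 .$$

*A cheaper trajectory that violates one constraint.* For $j\in\mathcal B$, let $h_j=\frac12\varrho^{\operatorname{dist}(o,j)}$, $f_{j,0}=0$, and
$$f_{j,t}=\min\big\{h_j,\ \max\{w_{j,1},0\},\dots,\max\{w_{j,t},0\}\big\},\qquad t\ge1 .$$
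Then $f_{j,t}=h_j$ for $1\le t\le N_0$. Modify the optimal trajectory by setting
$$w'_{j,t}=w_{j,t}-f_{j,t},\qquad u'_{j,t}=u_{j,t}+f_{j,t}-f_{j,t+1},$$
and update $p'$ according to the dynamics. All equalities still hold. We check the inequalities.

- The value $w'$ lies between 0 and $w$, and $u'_{j,0}\in[-\frac12,1]$.
- Suppose $t\ge1$ and $f_{j,t+1}<f_{j,t}$. Then $f_{j,t}\le w_{j,t}$ and $f_{j,t+1}\ge w_{j,t+1}$, so $u_{j,t}\le u'_{j,t}\le-a_{j,t}\le1$.
- For $t\ge2$, $|p'_{j,t}|\le2$ holds because $b_{j,t-1}=0$.
- We have $p'_{j,1}=p_{j,1}$ for $j\ne o$, and $p'_{o,1}=p_{o,1}+\frac32\gamma$.

So only $p_{o,1}\le2$ can be violated, and by at most $\frac32\gamma$.

We have $\sum_t|u'_{j,t}-u_{j,t}|\le2h_j$. Since $\varrho h_{\pi(j)}\le h_j$, we also have $\sum_t|p'_{j,t}-p_{j,t}|\le4h_j$. As $|u'|\le1$ and $|p'|\le3$, these changes increase the cost of subsystem $j$ by at most $14h_j$. The change in $w_j$ lowers that cost by at least $30\sum_tf_{j,t}w_{j,t}\ge15N_0h_j$. The total cost therefore falls by at least
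$$\Upsilon=\tfrac12N_0|\mathcal B|\varrho^\ell .$$

*The number of iterations.* Let $\mu_o$ be the multiplier of $p_{o,1}\le2$. Evaluating the Lagrangian at the modified trajectory gives $\Delta(\xi)\ge\Upsilon-\frac32\gamma\mu_o$ for every feasible $\xi$.

Take $\epsilon=\varrho^\ell/2560$. By (13), $\epsilon V_N(\bar x)\le\Upsilon/2$, so relative accuracy $\epsilon$ requires $\mu_o\ge\Upsilon/(3\gamma)$. The entry of $\mathbf L_\mu$ for this constraint is at least the corresponding entry of $\mathbf K$, which is 1. Part 2 of Theorem 2 and (13) show that every iterate with this accuracy has
$$k\ge\frac{\Upsilon}{3\gamma\sqrt{2V_N(\bar x)}}\ge\frac{\varrho^\ell\sqrt{N_0|\mathcal B|}}{215\,\gamma}.$$
A valid coefficient $c$ gives this accuracy at some $k\le c/\sqrt\epsilon$. Inserting $\epsilon$ and using (12) completes the proof. □

*Remark 4:* Theorem 4 matches part 3 of Theorem 3, apart from constant factors outside and inside $\operatorname{vol}$. On $d$-dimensional grids of side at least $1/\gamma$, the best worst-case coefficient is therefore
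$$\Theta\Big(\gamma^{-1-d/2}\sqrt{\min\{N,\ln(1/\gamma)\}}\Big).$$
On complete binary trees with $\gamma<1/52$, we have $\operatorname{vol}(36\gamma)\ge(M/2)^{1-52\gamma}$. There, no preconditioner has a size-independent coefficient in the worst case.

*Remark 5:* On the same plants, the coefficient (4) is much larger. The state with $a_j=1$ for all $j$ and all other entries zero is feasible, and it forces $a_{j,t}=1$ for all $t$. Its value is at least $M(N+1)/2$. The feedback in the proof shows that its squared $P$-norm lies between $M$ and $7M$. Thus $\kappa\ge(N+1)/7$ and $P_x\ge\sqrt M$. Any row $u\le1$ gives $\sqrt L\,\nu\ge1$. Hence $c_{\rm G}(E,F)=\Omega(N\sqrt M/\gamma)$ for $N\ge13$ and all $(E,F)$. On grids, $2\sqrt\tau$ is bounded in both $N$ and $M$.

## VII. Conclusions and future work

We have constructed a preconditioner that inherits the actual convergence rates, up to $1/k^2$, of all preconditioners with the same structure. The loss is a factor $O(\sqrt q)$ in the iteration count, with an additional logarithm at the rate $1/k^2$. The underlying semidefinite program improves the certificate of [1], and its coefficient has the optimal worst-case order on graphs of bounded degree, up to constants.

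The comparison does not transfer faster rates, such as linear convergence, and we do not know whether its logarithm can be removed. Theorem 4 bounds the coefficient of $\epsilon^{-1/2}$ by examining one tolerance, with a plant that depends on $\beta$. Whether the full iteration bound is attained at every tolerance remains open.
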